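# The Best Training Noise for Linear Denoisers in the Proportional Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear denoiser can be learned from $n$ clean Gaussian samples in $\mathbb R^d$ by adding synthetic noise and solving a least-squares problem. Ghane, Akhtiamov and Hassibi computed its generalization error for Gaussian training noise when $n/d\to\kappa>1$. We ask which training noise is best, among all distributions and all couplings between samples. We first give the error for an arbitrary noise matrix, with no bound on its norm or rank. We then find the exact optimum over noise that is independent across samples, under a weak second-moment condition, for a class of test noises that includes white noise. This optimum is attained asymptotically by Gaussian batches, each of which corrupts a single spectral band of the data. At every $\kappa$, such batches can reduce the excess error of the best single batch by an arbitrarily large factor. Coupling the noise across samples does better still. In the isotropic case, independent noise needs $\kappa>2$ to improve on the trivial denoisers, whereas the sharp threshold over all noises is $\kappa=9/5$. The lower bound rests on an extremal property of the Marchenko–Pastur law.

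## 1. Introduction and Related Works

Training on artificially corrupted inputs is a classical form of regularization (Bishop, 1995), and it underlies denoising autoencoders and diffusion models. The corruption is chosen by the user, and it is almost always i.i.d. Gaussian. When samples are plentiful, the least-squares linear denoiser sees only the covariance of the noise. When the sample size is proportional to the dimension, the fluctuations of the noise also contribute to the leading-order error, so its whole distribution matters.

The work closest to ours is Ghane, Akhtiamov and Hassibi (2026), hereafter [GAH]. They split the data into $N$ batches, add $\mathcal N(0,\Sigma_t)$ noise to batch $t$, and characterize the resulting error. They optimize it exactly for $N=1$ with scalar covariances, and heuristically for $N=1$ in general. They leave open whether several batches can help.

Sonthalia and Nadakuditi (2023) had observed for rank-one data that the best training noise level differs from the test level. Kausik et al. (2023) treated deterministic data of fixed rank under rotationally invariant noise. Our Theorem 1 exchanges these roles: the data are Gaussian, and the noise is deterministic and may have full rank. Cui and Zdeborová (2023) and Ham et al. (2025) analyze other architectures under Gaussian noise. Benaych-Georges and Couillet (2016) and Wu et al. (2026) give deterministic equivalents for a fixed number of sources with prescribed covariances. Ambrogioni et al. (2026) optimize the allocation of scalar noise levels in diffusion training, in the classical large-sample limit.

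These works evaluate or tune a prescribed family of noises. We know of no earlier lower bound in the proportional regime that covers all noise distributions.

Our constructions have familiar relatives. The optimal batch sizes resemble Neyman's (1934) allocation in stratified sampling. Coupling random vectors to reduce variance is the idea behind orthogonal random features (Yu et al., 2016). Equation (2) below is the information-plus-noise fixed point of Dozier and Silverstein (2007), taken at the origin.

## 2. Problem Setting and Preliminaries

Let $X\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,\Sigma)$ rows. A *training noise* is any random matrix $Z\in\mathbb R^{n\times d}$ independent of $X$, with rows $z_1,\dots,z_n$. The denoiser and its error under test noise of covariance $\Sigma_z$ are
$$W_Z=\arg\min_W\|(X+Z)W-X\|_F^2,\qquad \mathcal E(W)=\operatorname{Tr}\big((W-I)^T\Sigma(W-I)\big)+\operatorname{Tr}(W^T\Sigma_zW).$$
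The minimum of $\mathcal E$ is the error $\mathcal E_{\rm Wiener}$ of the Wiener filter.

> How small can $\mathbb E\,\mathcal E(W_Z)$ be made by choosing the law of $Z$? How small can it be if different samples must receive independent noise? Which noises attain these limits?

Put $m=n-d$ and $\Omega=I+\Sigma^{-1/2}\Sigma_z\Sigma^{-1/2}$. For $0\preceq P\preceq I$ define
$$
\begin{aligned}
R_1(P)&=\operatorname{Tr}(\Omega P\Sigma P)-2\operatorname{Tr}(\Sigma P)+\operatorname{Tr}\Sigma+\frac{\operatorname{Tr}(\Omega P)\operatorname{Tr}(\Sigma(I-P))}{m},\\
D(P)&=\frac{\operatorname{Tr}(\Omega(P-P^2))\operatorname{Tr}(\Sigma(P-P^2))}{m+\operatorname{Tr}P^2},\qquad R(P)=R_1(P)-D(P).
\end{aligned}\tag{1}
$$
In this notation, Theorem 1 of [GAH] says that i.i.d. $\mathcal N(0,\Sigma_1)$ noise has error asymptotic to $R_1(P)$, where $P=\Sigma^{1/2}(\Sigma+\Sigma_1)^{-1}\Sigma^{1/2}$. The best error of one Gaussian batch is therefore $\mathcal E_{\rm one}=\min_PR_1(P)$.

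For a general $Z$ we set
$$P(s)=\big(I+s^{-1}\Sigma^{-1/2}Z^TZ\Sigma^{-1/2}\big)^{-1},\qquad P_Z=P(s_Z),\qquad s_Z=m+\operatorname{Tr}P(s_Z).\tag{2}$$
The last equation has a unique solution $s_Z\in[m,n]$, because $(m+\operatorname{Tr}P(s))/s$ is strictly decreasing.

**Assumptions.**

1. $\|\Sigma\|,\|\Sigma^{-1}\|,\|\Sigma_z\|\le K$ for a constant $K$.
2. $n/d\to\kappa\in(1,\infty)$.
3. $\Sigma$ and $\Omega$ have a common eigenbasis, and their eigenvalues $\lambda_i,\omega_i$ satisfy $(\lambda_i-\lambda_j)(\omega_i-\omega_j)\le0$ for all $i,j$.

Assumption 3 says that stronger directions of the data do not have lower signal-to-noise ratio. It holds for every $\Sigma$ when the test noise is white, as in diffusion models. It also holds for every $\Sigma_z$ when the data are white. Whenever it is in force we work in the common eigenbasis.

Constants $C$ depend only on $K$ and $\kappa$, and $d$ is taken large. We write $\bar p=1-p$.

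**Our Main Contributions:**

- Theorem 1 gives the error for every noise matrix, and hence the optimum over all training noises.
- Corollary 1 turns this into a procedure that improves on i.i.d. Gaussian noise without knowing $\Sigma$ or $\Sigma_z$.
- Theorem 2, our main result, gives the optimum over independent noises and shows that Gaussian batches attain it. Proposition 1 describes the optimal batches.
- Corollaries 2–4 quantify the gains from batching and from coupling. They answer the question on batches in [GAH] and identify the threshold $9/5$.

## 3. Main Results

We begin with unrestricted noise.

**Theorem 1.** *Under Assumptions 1–2, every deterministic $Z$ satisfies*
$$\mathbb E\big(\mathcal E(W_Z)-R(P_Z)\big)^2\le Cd.$$
*Consequently, the infimum of $\mathbb E\,\mathcal E(W_Z)$ over all training noises is $\mathcal E_{\rm all}+O(\sqrt d)$, where $\mathcal E_{\rm all}=\min_PR(P)$.*

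The second statement follows by conditioning on $Z$, since every $0\prec P\preceq I$ equals $P_Z$ for
$$Z^TZ=(m+\operatorname{Tr}P)\,\Sigma^{1/2}(P^{-1}-I)\Sigma^{1/2}.\tag{3}$$
Thus the best noise can be taken deterministic, and it need only touch $d$ of the $n$ samples. The term $D(P)$ is exactly the price of drawing Gaussian noise at random. It can be removed using the data alone.

**Corollary 1.** *Under Assumptions 1–2, let $W$ be trained with i.i.d. $\mathcal N(0,\Sigma_1)$ noise, where $\|\Sigma_1\|,\|\Sigma_1^{-1}\|\le K$. Train $W'$ on the same data with the noise matrix*
$$Z'=|m+\operatorname{Tr}W|^{1/2}\begin{pmatrix}\Sigma_1^{1/2}\\0\end{pmatrix}.$$
*Then $\mathcal E(W')=\mathcal E(W)-D(P)+o_{\mathbb P}(d)$, where $P=\Sigma^{1/2}(\Sigma+\Sigma_1)^{-1}\Sigma^{1/2}$ and $D(P)\ge d/C$.*

We now turn to independent noise. Here $P_Z$ must fluctuate, and the state of direction $i$ is described by two numbers: $p_i\approx\mathbb E(P_Z)_{ii}$ and $r_i\approx\mathbb E(P_Z^2)_{ii}$. The pair lies in $\mathcal D=\{(p,r):p^2\le r\le p\}$. On $\mathcal D^d$ define
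$$\Phi(p,r)=\sum_i\lambda_i(\omega_ir_i-2p_i+1)+\frac{\sum_i\omega_ip_i\sum_i\lambda_i\bar p_i}{m}-\frac{\sum_i\omega_i(p_i-r_i)\sum_i\lambda_i(p_i-r_i)}{m+\sum_ir_i}.\tag{4}$$
The *sample cost* of a pair is
$$\nu(p,r)=\frac{(1-p)^2\,r}{r-p^2},$$
with $\nu(0,0)=1$, $\nu(1,1)=0$, and $\nu(p,p^2)=\infty$ for $0<p<1$. Set
$$\mathcal E_{\rm ind}=\min\Big\{\Phi(p,r):\ (p_i,r_i)\in\mathcal D,\ \ \sum_i\nu(p_i,r_i)\le n\Big\}.\tag{5}$$

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(a) Let $z_1,\dots,z_n$ be independent, with arbitrary and possibly different laws. Put $\eta=d^{-3}\sum_k\|\mathbb Ez_kz_k^T\|_F^2$. Then*
$$\mathbb E\,\mathcal E(W_Z)\ge\mathcal E_{\rm ind}-C\big(\eta^{1/3}d+\sqrt d\big).$$

*(b) For every $\varepsilon>0$ and all large $d$, some design with $N$ Gaussian batches has $\mathbb E\,\mathcal E(W_Z)\le\mathcal E_{\rm ind}+\varepsilon d$. Its covariances are $\Sigma_t=b_t\Sigma E_t$, where the $E_t$ project onto disjoint sets of eigenvectors. The numbers $N$ and $b_t$ are bounded independently of $d$. If the pairs $(\lambda_i,\omega_i)$ take at most $\ell$ values, one can take $N\le\ell$. The same bound is attained by i.i.d. noise drawn from a mixture of these Gaussians.*

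**Remark 1.** Noise with bounded second-moment matrices has $\eta=O(1/d)$. Hence $\mathcal E_{\rm ind}$ is simultaneously the optimum over the Gaussian batch designs of [GAH], over i.i.d. noises, and over independent noises, subject in each case to $\eta\to0$. This condition cannot be relaxed to $\eta=O(1)$; see Section 5.1.

The minimizer of (5) is determined by five scalars.

**Proposition 1.** *Let $(p,r)$ minimize (5), and suppose some $p_i$ lies in $(0,1)$. Then there are scalars $A,B,\mu,\gamma,\tau$ with $\rho_i:=\sqrt{(\omega_i+\mu)(\lambda_i+\gamma)}>\tau>0$ such that, for all $i$,*
$$p_i=\left[\frac{A\lambda_i-B\omega_i-2\tau(\rho_i-\tau)}{2(\rho_i-\tau)^2}\right]_0^1,\qquad \nu(p_i,r_i)=\bar p_i^{\,2}+p_i\bar p_i\,\frac{\rho_i}{\tau}.$$
*Here $[\,\cdot\,]_0^1$ denotes clipping to $[0,1]$.*

The second formula gives the number of samples whose noise should be devoted to direction $i$. We next compare the three optima.

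**Corollary 2.** *Under Assumption 3, $R_1$ has a diagonal minimizer $\operatorname{diag}(p)$, and*
$$\mathcal E_{\rm all}\le\mathcal E_{\rm ind}\le\mathcal E_{\rm one}-\frac1n\sum_{i<j}p_i\bar p_i\,p_j\bar p_j\,|\lambda_i-\lambda_j|\,|\omega_i-\omega_j|.$$

For white test noise, batching therefore gains order $d$ whenever the best single batch partially shrinks two separated bands of dimension proportional to $d$. In the isotropic case it gains nothing, but coupling does.

**Corollary 3.** *Let $\Sigma=cI$, $\Sigma_z=c_zI$ and $\alpha=m/d$. Then $\mathcal E_{\rm ind}=\mathcal E_{\rm one}$, and this equals $d\min\{c,c_z\}$ when $n\le2d$. Moreover,*
$$\frac{\mathcal E_{\rm all}}d=\min_{0\le p\le1}\left\{c\bar p+c_zp-(c+c_z)\,p\bar p\,\frac{\alpha^2-\alpha+\alpha p-p^2}{\alpha(\alpha+p^2)}\right\}.\tag{6}$$
*If $n\le9d/5$, then $\mathcal E_{\rm all}=d\min\{c,c_z\}$ for all $c,c_z$. Both thresholds are sharp at $c=c_z$.*

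The value $d\min\{c,c_z\}$ is the error of the better of $W=0$ and $W=I$. So for $\kappa\le9/5$, no training noise makes least squares useful on isotropic problems.

**Corollary 4.** *Let $\Sigma_z=\sigma^2I$ and $\xi_i=\lambda_i/(\lambda_i+\sigma^2)$, and let $\langle\cdot\rangle$ denote the average over $i$. As $\alpha=m/d\to\infty$, each of the three optima satisfies $\mathcal E_\bullet-\mathcal E_{\rm Wiener}=\sigma^2C_\bullet\,d/\alpha+O_K(d/\alpha^2)$, where*
$$C_{\rm one}=\langle\xi\rangle,\qquad C_{\rm all}=\langle\xi\rangle-\langle1-\xi\rangle\langle\xi^2\rangle,\qquad C_{\rm ind}=C_{\rm all}+\big\langle\xi\sqrt{1-\xi}\big\rangle^2.$$
*One always has $C_{\rm ind}\le\frac43C_{\rm all}$, with equality at $\Sigma=\Sigma_z$. In contrast, for every fixed $\kappa>1$ and every $L$, there is a spectrum with three distinct eigenvalues for which*
$$\mathcal E_{\rm one}-\mathcal E_{\rm Wiener}\ge L\,(\mathcal E_{\rm ind}-\mathcal E_{\rm Wiener})>0.$$

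## 4. Proof Technique and Sketches

Gaussian comparison and deterministic equivalents evaluate one ensemble at a time. Theorem 2(a) needs an inequality that holds for all ensembles, including those whose quadratic forms do not concentrate. The following lemma provides it. Its proof is a Lindeberg replacement argument (see Chatterjee, 2006), applied to the coupling between two copies of the same matrix.

**Lemma 1.** *Let $y_1,\dots,y_n\in\mathbb R^d$ be independent with finite second moments. Put $P=(I+\sum_ky_ky_k^T)^{-1}$ and $\tilde P=P-\mathbb EP$. For $L\ge1$ and every symmetric $T$ with $\|T\|\le L$,*
$$2\,\mathbb E\operatorname{Tr}\big(T(P-P^2)\big)\le\mathbb E\operatorname{Tr}(T\tilde PT\tilde P)+n-d+\mathbb E\operatorname{Tr}P^2+L^2\sum_k\|\mathbb Ey_ky_k^T\|_F^2 .$$

*Proof.* Let $Y$ have rows $y_k$, and put
$$\mathcal G(Y)=\begin{pmatrix}I_d&Y^T\\Y&-I_n\end{pmatrix}^{-1}=\begin{pmatrix}P&PY^T\\YP&-(I+YY^T)^{-1}\end{pmatrix}.$$
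The matrix being inverted has square $\operatorname{diag}(I+Y^TY,\,I+YY^T)$, so $\|\mathcal G\|\le1$.

Let $Y^{(k)}$ share its first $k$ rows with $Y$ and take the others from an independent copy of $Y$. Define
$$\mathcal T_k=\operatorname{diag}(T,-I_k,0_{n-k}),\qquad\phi_k=\mathbb E\operatorname{Tr}\big(\mathcal T_k\,\mathcal G(Y)\,\mathcal T_k\,\mathcal G(Y^{(k)})\big).$$
Then $\phi_0=\operatorname{Tr}(T\,\mathbb EP\,T\,\mathbb EP)$ and
$$\phi_n=\mathbb E\big[\operatorname{Tr}(TPTP)-2\operatorname{Tr}(T(P-P^2))+n-d+\operatorname{Tr}P^2\big].$$
It therefore suffices to show that $\phi_k-\phi_{k-1}\ge-L^2\|\mathbb Ey_ky_k^T\|_F^2$.

Let $e=e_{d+k}$, and let $y$ be $y_k$ padded with zeros. Delete row and column $d+k$ before inverting, and pad the inverse with zeros to obtain $\mathcal R$. Then $\|\mathcal R\|\le1$ and $\mathcal Re=0$. The Schur complement formula gives
$$\mathcal G=\mathcal R-\vartheta ww^T,\qquad w=\mathcal Ry-e,\qquad\vartheta=(1+y^T\mathcal Ry)^{-1}\in(0,1].$$
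Use primes for the second matrix, which is $Y^{(k)}$ or $Y^{(k-1)}$. The pair $(\mathcal R,\mathcal R')$ is the same in both cases and is independent of $(y,y')$. We have $y'=y$ in the first case, while $y'$ is an independent copy of $y$ in the second. Expanding,
$$\operatorname{Tr}(\mathcal T\mathcal G\mathcal T\mathcal G')=\operatorname{Tr}(\mathcal T\mathcal R\mathcal T\mathcal R')-\vartheta\,w^T\mathcal T\mathcal R'\mathcal Tw-\vartheta'\,w'^T\mathcal T\mathcal R\mathcal Tw'+\vartheta\vartheta'(w^T\mathcal Tw')^2 .$$
Since $\mathcal T_k-\mathcal T_{k-1}=-ee^T$ annihilates $\mathcal R$ and $\mathcal R'$, the first three terms have the same expectation in $\phi_k$ and in $\phi_{k-1}$.

In $\phi_k$ the last term is nonnegative. In $\phi_{k-1}$ it is at most $(y^TSy')^2$, where $S=\mathcal R\mathcal T_{k-1}\mathcal R'$ has norm at most $L$. With $\Gamma=\mathbb Eyy^T$, its conditional expectation is at most $\operatorname{Tr}(\Gamma S\Gamma S^T)\le L^2\|\Gamma\|_F^2$. ∎

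Suppose the last term of the lemma is $o(d)$. Taking $T$ scalar and optimizing shows that the limits $p,r$ of $d^{-1}\mathbb E\operatorname{Tr}P$ and $d^{-1}\mathbb E\operatorname{Tr}P^2$ obey $\nu(p,r)\le\kappa$. Wishart matrices give equality. In this sense the Marchenko–Pastur law has the least dispersed resolvent spectrum for a given mean.

**Sketch of the proofs of Theorems 1 and 2.** Rotational invariance of $X$ lets us take $Z$ diagonal. Deleting one column at a time then gives the first two moments of every entry of the denoiser, which proves Theorem 1.

For independent noise, Assumption 3 bounds $\mathbb ER(P_Z)$ below by $\Phi(p,r)$ up to a small error. Lemma 1 with diagonal $T$ yields the budget constraint in (5). Both steps are asymptotic equalities when $Z^TZ$ is a direct sum of Wishart matrices on narrow spectral bands, and this is the design in Theorem 2(b). The appendices contain the full proofs.

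## 5. Worked Examples

The following values are evaluations of our formulas; we report no simulations.

### 5.1 Coupling

Take $\Sigma=\Sigma_z=I$ and $n=2d$. The usual choice $\Sigma_1=\Sigma_z$ has asymptotic error $d$, the same as $W=0$. By Theorem 2 and Corollary 3, no independent noise with $\eta\to0$ does better.

Instead, add $\sqrt{3d/2}\,e_k$ to the $k$-th sample for $k\le d$, and leave the other samples clean. Then $P_Z=I/2$ and the error is $0.9\,d$. This deterministic matrix has independent rows and $\eta=9/4$, which justifies the last claim of Remark 1.

### 5.2 Batching

Take $\Sigma_z=I$, and let $\Sigma$ have eigenvalues $1/3$ and $3$ with equal multiplicity. Then
$$C_{\rm one}=\tfrac12,\qquad C_{\rm ind}=\tfrac{50+3\sqrt3}{128}\approx0.431,\qquad C_{\rm all}=\tfrac{11}{32}\approx0.344.$$
For large $\kappa$, the optimum over independent noises is attained by two batches with sizes in the ratio $1:\sqrt3$. The first is corrupted only in the weak eigenspace, and the second only in the strong one.

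## 6. Conclusion and Future Directions

We have determined the best training noise for the least-squares linear denoiser, with and without independence across samples. Independent noise should be split into batches along the spectrum of the data. Unrestricted noise should have a deterministic Gram matrix.

Like the optimal $\Sigma_1$ of [GAH], our optimal designs depend on $\Sigma$, although the improvement in Corollary 1 does not. How closely they can be approached from data alone remains open. So do Theorem 2 without Assumption 3, and the case of several noisy copies per sample. Our comparisons concern noise-trained denoisers only, and we make no claim that these outperform explicitly regularized filters.

## Appendix A. Proof of Theorem 1

We first record a stability estimate. Each trace in (1) is at most $Cd$ and is $C$-Lipschitz in $P$ for the nuclear norm. The denominators are at least $m$. Hence $R$ is $C$-Lipschitz for the nuclear norm. The derivative of $(m+\operatorname{Tr}P(s))/s$ is at most $-m/s^2$, and $P'(s)=(P-P^2)/s$. Therefore
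$$|R(P_Z)-R(P(s))|\le C\,|m+\operatorname{Tr}P(s)-s|\qquad(m\le s\le2n).\tag{7}$$

In this appendix, a random scalar or vector is $O(\epsilon_n)$ if, for each fixed $k$ and all large $n$, its $L^k$ norm is at most $C_k\epsilon_n$. The bound is uniform in $Z$ and in all indices.

**Reduction.** Write $X=G\Sigma^{1/2}$, $H=G+Z\Sigma^{-1/2}$ and $V=H^+G$. Then $W_Z=\Sigma^{-1/2}V\Sigma^{1/2}$, and
$$\mathcal E(W_Z)=\operatorname{Tr}(\Omega V\Sigma V^T)-2\operatorname{Tr}(\Sigma V)+\operatorname{Tr}\Sigma.\tag{8}$$
Apply the singular value decomposition to $Z\Sigma^{-1/2}$ and use the invariance of $G$. After conjugating $\Omega$ and $\Sigma$, we may assume that column $j$ of $H$ is $g_j+a_je_j$. Here $a_j\ge0$, and the $g_j$ are independent standard Gaussian vectors in $\mathbb R^n$.

Let $\Pi$ project onto the orthogonal complement of the columns of $H$. Let $\Pi_j$ be the same projector with column $j$ deleted. Their ranks are $m$ and $m+1$. Let $J$ project onto the last $m$ coordinates. We will use the following symmetry.

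**(S)** The joint law of $\Pi_j$ and $(g_l)_{l\ne j}$ is invariant under rotations of the $m+1$ coordinates $j,d+1,\dots,n$. Moreover, $g_j$ is independent of these objects.

### A.1 A priori bounds

Let $Q=(H^TH)^{-1}$. We adapt an argument of Sankar et al. (2006). For a fixed unit vector $v$, the quantity $1/(v^TQv)$ is the squared distance from $Hv$ to $H(v^\perp)$. It stochastically dominates $\chi^2_{m+1}$. With $k=\lfloor m/4\rfloor$, this gives $\mathbb E(v^TQv)^k\le(2/m)^k$.

Now average over $v$ uniform on the sphere. For the top eigenvector $u$ of $Q$ we have $v^TQv\ge\|Q\|(u^Tv)^2$, and
$$\mathbb E_v(u^Tv)^{2k}=\prod_{j=0}^{k-1}\frac{2j+1}{d+2j}\ge\Big(\frac k{en}\Big)^k.$$
Hence $\|Q\|=O(1/n)$ and $\|V\|=O(1)$. The bound on $Q$ also holds after deleting a row, a column, or both.

Off the rank-deficient set, which has codimension $m+1$, the differentials in $G$ are
$$dV=Q\,dG^T\,\Pi G+H^+dG\,(I-V),\qquad d\Pi=-\Pi\,dG\,H^+-(\Pi\,dG\,H^+)^T.$$
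Both maps have norm $O(n^{-1/2})$ with respect to the Frobenius norm. We apply the Gaussian Poincaré inequality in the form $\|f-\mathbb Ef\|_{L^k}\le C_k\|\nabla f\|_{L^k}$. It shows that each entry of $V$, $\Pi$ and $\Pi_j$ is within $O(n^{-1/2})$ of its mean. It also shows that (8) is within $O(1)$ of its mean. It remains to compute that mean.

Put $q=\mathbb E\Pi_{nn}$. If $x$ is the last row of $H$ and $H'$ consists of the other rows, then
$$1/\Pi_{nn}=1+x^T(H'^TH')^{-1}x=O(1).$$
So $1/C\le q\le1$, and in the same way $1/(\Pi_j)_{jj}=O(1)$. Since $\Pi_j-\Pi$ is a rank-one projector, (S) gives
$$\mathbb E\operatorname{Tr}(J\Pi_j)=mq+O(1),\qquad(\Pi_j)_{jj}=q+O(n^{-1/2}).$$

### A.2 Deleting a column

Set $w_j=\Pi_j(g_j+a_je_j)$, $u_j=w_j/\|w_j\|$ and $p_j=m/(m+qa_j^2)$. Then $\Pi=\Pi_j-u_ju_j^T$, and row $j$ of $H^+$ is $u_j^T/\|w_j\|$. Expanding the square,
$$\|w_j\|^2=m+O(\sqrt n)+O(a_j)+a_j^2\big(q+O(n^{-1/2})\big)=(m+qa_j^2)\big(1+O(n^{-1/2})\big).$$
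This estimate can be inverted. Indeed, $\|w_j\|^2$ dominates a $\chi^2_m$ variable, and $a_j^2(\Pi_j)_{jj}\le2\|w_j\|^2+2\|g_j\|^2$. Together these give $(m+qa_j^2)/\|w_j\|^2=O(1)$. Thus
$$\frac1{\|w_j\|}=\sqrt{\frac{p_j}m}\,\big(1+O(n^{-1/2})\big),\qquad\frac{a_j}{\|w_j\|}=\sqrt{\frac{\bar p_j}q}\,\big(1+O(n^{-1/2})\big).\tag{9}$$
It follows that $u_j^Tg_j=\sqrt{mp_j}+O(1)$ and $u_j^Te_j=\sqrt{q\bar p_j}+O(n^{-1/2})$. Therefore
$$V_{jj}=p_j+O(n^{-1/2}),\qquad\Pi_{jj}=qp_j+O(n^{-1/2}),\tag{10}$$
and
$$
\begin{aligned}
\Pi g_j&=\bar p_j\,\Pi_jg_j-\sqrt{mp_j\bar p_j/q}\;\Pi_je_j+O(1),\\
\Pi e_j&=p_j\,\Pi_je_j-\sqrt{qp_j\bar p_j/m}\;\Pi_jg_j+O(n^{-1/2}).
\end{aligned}\tag{11}
$$
Taking expectations in $\operatorname{Tr}\Pi=m$ and using (10), we obtain
$$m/q=m+\textstyle\sum_jp_j+O(\sqrt n).\tag{12}$$

### A.3 Second moments

Let $\psi=m^{-1}\mathbb E\sum_{k\ne l}\Pi_{kl}^2$, where the sum runs over $k,l>d$. By (S) and $\|\Pi_j-\Pi\|_F=1$, we have $\mathbb E\|J\Pi_je_j\|^2=\psi+O(n^{-1/2})$. The two main terms in each line of (11) are uncorrelated, since $g_j$ is independent of $\Pi_j$. Hence, up to errors $O(n^{-1/2})$,
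$$\frac{\mathbb E\|\Pi g_j\|^2}m=\bar p_j,\qquad\frac{\mathbb E\|J\Pi g_j\|^2}m=q\bar p_j^{\,2}+\frac{p_j\bar p_j\psi}q,\qquad\mathbb E\|J\Pi e_j\|^2=p_j^2\psi+q^2p_j\bar p_j.\tag{13}$$
The identity $\operatorname{Tr}(J\Pi)=\|J\Pi\|_F^2$ now reads
$$mq=m(q^2+\psi)+\sum_j\big(p_j^2\psi+q^2p_j\bar p_j\big)+O(\sqrt n).$$
By (12), $mq-mq^2=q^2\sum_jp_j+O(\sqrt n)$. Solving for $\psi$ gives
$$\frac{\psi}{q^2}=1-\frac m{m+\sum_lp_l^2}+O(n^{-1/2}).\tag{14}$$

Let $i\ne j$. By (S), $g_i^T\Pi_ig_j=O(\sqrt n)$ and $e_i^T\Pi_ig_j=O(1)$. Also by (S), the second moment of $e_i^T\Pi_ig_j$ equals $m^{-1}\mathbb E\|J\Pi_ig_j\|^2$. By (9), $\Pi_ig_j-\Pi g_j=(u_i^Tg_j)u_i=O(1)$, and
$$V_{ij}=\frac{p_i}m\,g_i^T\Pi_ig_j+\sqrt{\frac{p_i\bar p_i}{mq}}\;e_i^T\Pi_ig_j+O(1/n).$$
These two terms are uncorrelated. Substituting (13) and (14),
$$\mathbb EV_{ij}^2=\frac{p_i\bar p_j}m-\frac{p_i\bar p_i\,p_j\bar p_j}{m+\sum_lp_l^2}+O(n^{-3/2}).\tag{15}$$

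### A.4 End of the proof

For a diagonal sign matrix $S$, the map $G\mapsto\operatorname{diag}(S,I_m)\,G\,S$ preserves the law of $G$ and sends $V$ to $SVS$. So $\mathbb EV$ is diagonal. Moreover, $\operatorname{Cov}(V_{ij},V_{kl})$ vanishes except in three cases: $(k,l)=(i,j)$; $(k,l)=(j,i)$; or $i=j$ and $k=l$.

Every covariance is $O(1/n)$. The last two cases therefore contribute at most $Cn^{-1}\sum_{i,j}|\Omega_{ij}\Sigma_{ij}|\le C$ to the mean of (8). The first case contributes $\sum_{i\ne j}\Omega_{ii}\Sigma_{jj}\mathbb EV_{ij}^2+O(1)$. With (10) and (15), this gives
$$\mathbb E\,\mathcal E(W_Z)=R(\operatorname{diag}p)+O(\sqrt n).$$
Finally, $\operatorname{diag}p=P(m/q)$, so (7) and (12) allow us to replace it by $P_Z$. ∎

## Appendix B. Proof of Theorem 2

On all of $\mathcal D$, including its boundary,
$$\nu(p,r)=\sup_{t\ge0}F_t(p,r),\qquad F_t(p,r)=1-r+2t(p-r)-t^2(r-p^2).$$
When $r>p^2$, the supremum is attained at $t=(p-r)/(r-p^2)$. Each $F_t$ is convex and continuous, and it is decreasing in $r$. The feasible set of (5) is therefore convex and compact.

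The partial derivatives of $\Phi$ are bounded by $C$. In particular,
$$\frac{\partial\Phi}{\partial r_i}=(\omega_i+\mu)(\lambda_i+\gamma)>0,\qquad\mu=\frac{\sum_j\omega_j(p_j-r_j)}{m+\sum_jr_j},\quad\gamma=\frac{\sum_j\lambda_j(p_j-r_j)}{m+\sum_jr_j}.\tag{16}$$
For $0\preceq P\preceq I$, Assumption 3 gives
$$R(P)-\Phi\big((P_{ii})_i,((P^2)_{ii})_i\big)=-\sum_{i<j}(\omega_i-\omega_j)(\lambda_i-\lambda_j)P_{ij}^2\ge0.\tag{17}$$

### B.1 The lower bound

Choose a deterministic $s\in[m,n]$ with $s=m+\mathbb E\operatorname{Tr}P(s)$. Put $P=P(s)$, $p_i=\mathbb EP_{ii}$ and $r_i=\mathbb E(P^2)_{ii}$. Then $(p_i,r_i)\in\mathcal D$.

Replacing one row of $Z$ changes $P$ by at most $2$ in nuclear norm. By the Efron–Stein inequality, $\operatorname{Tr}(SP)$ and $\operatorname{Tr}(SP^2)$ have variance at most $Cn$ for each deterministic $S$ of bounded norm. Combining this with Theorem 1, (7) and (17),
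$$\mathbb E\,\mathcal E(W_Z)\ge\Phi(p,r)-C\sqrt d.\tag{18}$$

We now show that $(p,r)$ is nearly feasible. Apply Lemma 1 to $y_k=\Sigma^{-1/2}z_k/\sqrt s$ and $T=\operatorname{diag}(t_i)$, with $0\le t_i\le L$. Since $2t_it_j\le t_i^2+t_j^2$,
$$\mathbb E\operatorname{Tr}(T\tilde PT\tilde P)=\sum_{i,j}t_it_j\operatorname{Var}P_{ij}\le\sum_it_i^2(r_i-p_i^2).$$
The lemma thus gives
$$\sum_iF_{t_i}(p_i,r_i)\le n+\delta d,\qquad\delta=CL^2\eta.$$

Let $r_i'=\max\{r_i,\ p_i^2+p_i\bar p_i/(1+L)\}$, so that $0\le r_i'-r_i\le1/L$. The supremum defining $\nu(p_i,r_i')$ is attained at some $t_i\le L$. Because $F_t$ decreases in $r$, we get $\sum_i\nu(p_i,r_i')\le n+\delta d$.

Take $L=\eta^{-1/3}$, or let $L\to\infty$ if $\eta=0$. We may assume that $L\ge1$ and $\delta\le1$, since otherwise the claim follows from $\mathcal E_{\rm ind}\le\operatorname{Tr}\Sigma$. By convexity and $\nu(1,1)=0$, the pairs $(1-\delta)(p_i,r_i')+\delta(1,1)$ are feasible. Hence
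$$\mathcal E_{\rm ind}\le\Phi(p,r)+Cd\,(1/L+\delta)\le\Phi(p,r)+C\eta^{1/3}d.$$
Together with (18), this proves (a).

### B.2 The construction

*A Wishart block has exactly the sample cost $\nu$.* Let $G$ be an $n'\times d'$ standard Gaussian matrix with $n'/d'\to\nu_0>0$, and let $P=(I+\beta G^TG/d')^{-1}$. By the theorem of Marchenko and Pastur (1967), $\operatorname{Tr}P/d'$ and $\operatorname{Tr}P^2/d'$ converge in probability. Their limits $p\in(0,1)$ and $r$ are determined by
$$\bar p=\frac{\nu_0\beta p}{1+\beta p},\qquad p-r=-\beta\frac{dp}{d\beta}.$$
Solving the first equation and differentiating it gives
$$\beta=\frac{\bar p}{p(\nu_0-\bar p)},\qquad r-p^2=\frac{p^2\bar p^{\,2}}{\nu_0-\bar p^{\,2}}.\tag{19}$$
The second relation says that $\nu_0=\nu(p,r)$. Every interior point of $\mathcal D$ has $\nu(p,r)>\bar p$, so every interior point arises in this way.

*Forming the bands.* Fix a small $\varepsilon$. Partition the indices into $N_0\le C\varepsilon^{-2}$ groups, on each of which $\lambda_i$ and $\omega_i$ vary by at most $\varepsilon$. If the pairs $(\lambda_i,\omega_i)$ take $\ell$ values, then at most $\ell$ groups are needed. Modify a minimizer of (5) as follows.

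1. Average $(p_i,r_i)$ within each group.
2. Replace each pair by $(1-\varepsilon)(p_i,r_i)+\varepsilon(\frac12,\frac13)$.
3. On groups of size below $\varepsilon d/N_0$, replace the pair by $(1,1)$.
4. Lower $r$ on the largest group until $\sum_i\nu(p_i,r_i)=n$.

Steps 1–3 preserve feasibility, by convexity and because $\nu(\frac12,\frac13)=1$ and $\nu(1,1)=0$. They change $\Phi$ by at most $C\varepsilon d$. Step 4 does not increase $\Phi$, by (16).

Label the groups not affected by step 3 as $t=1,\dots,N$. Let $d_t$, $E_t$ and $(p_t,r_t)$ be their sizes, projectors and pairs. These pairs lie in a compact subset of the interior of $\mathcal D$ that does not depend on $d$. For the largest group, this uses $\nu(p_t,r_t)\le nN_0/d$.

*The batches.* Put $\nu_t=\nu(p_t,r_t)$ and $s=m+\sum_ip_i$. Choose integers $n_t$ with sum $n$ and $|n_t-d_t\nu_t|\le1$. Give the $n_t$ samples of batch $t$ Gaussian noise of covariance
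$$\Sigma_t=\frac s{d_t}\cdot\frac{\bar p_t}{p_t(\nu_t-\bar p_t)}\;\Sigma E_t.$$
Then $P(s)$ is block diagonal, and it is the identity on the small groups. By (19), its $t$-th block has trace $d_tp_t+o_{\mathbb P}(d)$, and the square of that block has trace $d_tr_t+o_{\mathbb P}(d)$. Here compactness lets us argue along subsequences on which all parameters converge.

The difference in (17) is at most $\varepsilon^2d$, so $R(P(s))\le\mathcal E_{\rm ind}+C\varepsilon d+o_{\mathbb P}(d)$. By (7), the same bound holds for $R(P_Z)$. Since $|R|\le Cd$, it also holds in expectation. Theorem 1 now gives (b), after rescaling $\varepsilon$.

Finally, suppose each sample picks batch $t$ independently with probability $n_t/n$. The batch sizes are then $n_t+o_{\mathbb P}(d)$, and the same argument applies. ∎

## Appendix C. Proofs of Proposition 1 and the Corollaries

We write $r=p^2+\theta p\bar p$ with $0<\theta\le1$. In these coordinates, $\nu=\bar p^{\,2}+p\bar p/\theta$.

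### C.1 Proposition 1

Take $\mu,\gamma$ from (16), evaluated at the minimizer. Then $\partial\Phi/\partial r_i=\rho_i^2$ and $\partial\Phi/\partial p_i=-h_i$, where
$$h_i=A\lambda_i-B\omega_i,\qquad A=2+\mu+\tfrac1m\textstyle\sum_j\omega_jp_j,\qquad B=\tfrac1m\sum_j\lambda_j\bar p_j-\gamma.$$
The feasible set is convex, so the minimizer also minimizes the linearization of $\Phi$ over it. Setting every pair to $(1,1)$ verifies Slater's condition. Hence, for some $\tau\ge0$, each pair $(p_i,r_i)$ minimizes
$$\rho_i^2r-h_ip+\tau^2\nu(p,r)\tag{20}$$
over $\{\nu<\infty\}$. If $\tau=0$, a pair with $0<p_i<1$ could be improved by lowering $r_i$. So $\tau>0$, and the budget constraint is tight.

Minimizing (20) over $\theta$ gives $\theta_i=\min\{1,\tau/\rho_i\}$. We claim that $\theta_i<1$ for all $i$. Put $\pi_i=p_i\bar p_i(1/\theta_i-1)\ge0$ and $s=m+\sum_ip_i$. Tightness gives $\sum_i\pi_i=s$. Since $\pi_i\theta_i=p_i-r_i$, equation (16) gives
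$$\sum_i\pi_i\theta_i(\omega_i+\mu)=s\mu,\qquad\sum_i\pi_i\theta_i(\lambda_i+\gamma)=s\gamma.$$
Whenever $\pi_i>0$ we have $\theta_i\rho_i=\tau$. By Cauchy–Schwarz,
$$s\sqrt{\mu\gamma}\ge\sum_i\pi_i\theta_i\rho_i=s\tau.$$
Thus $\rho_i>\sqrt{\mu\gamma}\ge\tau$, and $\theta_i=\tau/\rho_i$. With this value, (20) becomes $(\rho_ip+\tau\bar p)^2-h_ip$. Its minimizer on $[0,1]$ is the stated $p_i$. ∎

### C.2 Corollary 1

Let $\hat X$ be the noisy data in the first round of training. By Gaussian conditioning, $X=\hat X(\Sigma+\Sigma_1)^{-1}\Sigma+U$. Here $U$ is independent of $\hat X$ and has i.i.d. centered rows of covariance at most $\Sigma$. Using Section A.1,
$$\operatorname{Tr}W=\operatorname{Tr}P+\operatorname{Tr}(\hat X^+U)=\operatorname{Tr}P+O_{\mathbb P}(1).$$

Let $Z$ be the deterministic matrix obtained from $Z'$ by replacing $\operatorname{Tr}W$ with $\operatorname{Tr}P$. By (3), $P_Z=P$. Both $\|Z'-Z\|$ and $\|(X+Z)^+\|$ are $O_{\mathbb P}(n^{-1/2})$. The two pseudoinverses therefore differ by $O_{\mathbb P}(n^{-3/2})$, and $\|W'-W_Z\|=O_{\mathbb P}(1/n)$.

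Theorem 1 now gives $\mathcal E(W')=R(P)+O_{\mathbb P}(\sqrt d)$. Theorem 1 of [GAH] gives $\mathcal E(W)=R_1(P)+o_{\mathbb P}(d)$. The eigenvalues of $P$ are bounded away from $0$ and $1$, so $D(P)\ge d/C$. ∎

### C.3 Corollary 2

Since $\operatorname{Tr}(\Omega P\Sigma P)=\sum_{i,j}\omega_i\lambda_jP_{ij}^2$, deleting the off-diagonal entries of $P$ does not increase $R_1$. By (16) and (17),
$$\mathcal E_{\rm all}=\min_p\Phi\big(p,(p_i^2)_i\big)\le\mathcal E_{\rm ind}.$$

Given $p\in[0,1]^d$, put $v_i=p_i\bar p_i$, $v=\sum_iv_i$ and $s=m+\sum_ip_i$. Note that $s+v=n-\sum_i\bar p_i^{\,2}\le n$. If $v=0$, then $(p,p)$ is feasible and $\Phi(p,p)=R_1(\operatorname{diag}p)$.

Otherwise use the same value $\theta=v/(s+v)$ in every direction. The budget is then exactly $n$, and $m+\sum_ir_i=(1-\theta)s$. Substituting in (4),
$$\Phi(p,r)-R_1(\operatorname{diag}p)=\frac{v\sum_iv_i\omega_i\lambda_i-\sum_iv_i\omega_i\sum_iv_i\lambda_i}{s+v}=\frac{\sum_{i<j}v_iv_j(\omega_i-\omega_j)(\lambda_i-\lambda_j)}{s+v}.\tag{21}$$
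Assumption 3 completes the proof. ∎

### C.4 Corollary 3

Here $\Phi$ depends only on the averages of the $p_i$ and of the $r_i$. By convexity of $\nu$, problem (5) has a constant minimizer. By (16), either its budget is tight or $p\in\{0,1\}$. In both cases Section C.3 shows that its value is $R_1(pI)\ge\mathcal E_{\rm one}$. With Corollary 2,
$$\mathcal E_{\rm ind}=\mathcal E_{\rm one}=d\min_p\big\{c\bar p+c_zp-(c+c_z)\,p\bar p\,(1-1/\alpha)\big\}.$$
This equals $d\min\{c,c_z\}$ for $\alpha\le1$. It is smaller when $\alpha>1$ and $c=c_z$.

In the same way, (16) and (17) show that $R$ is minimized at a scalar matrix, which gives (6). The numerator $\alpha^2-\alpha+\alpha p-p^2$ is at most $\frac54\alpha^2-\alpha$, so it is nonpositive for $\alpha\le\frac45$. At $p=\frac25$ it equals $(\alpha-\frac45)(\alpha+\frac15)$, which is positive for $\alpha>\frac45$. ∎

### C.5 Corollary 4

*The expansions.* In this part, constants depend only on $K$. Let $\Psi(p,r)$ denote the two fractions in (4), with their signs, and put $v_i=r_i-p_i^2$. Since $\xi_i=1/\omega_i$,
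$$\Phi-\mathcal E_{\rm Wiener}=\sum_i\omega_i\lambda_i(p_i-\xi_i)^2+\sum_i\omega_i\lambda_iv_i+\Psi(p,r).\tag{22}$$
Direct substitution gives $\Psi(\xi,\xi^2)=\sigma^2C_{\rm all}\,d/\alpha$. The partial derivatives of $\Psi$ are $O(1/\alpha)$. Any loss of size $C\alpha^{-1}\sum_i|p_i-\xi_i|$ is absorbed by the first sum in (22), at a cost of $O(d/\alpha^2)$.

Setting $v=0$ gives the expansion of $\mathcal E_{\rm all}$. Dropping the second fraction as well gives that of $\mathcal E_{\rm one}$.

For $\mathcal E_{\rm ind}$, the budget implies $\sum_i(p_i\bar p_i)^2/v_i\le n$, where the sum is over $0<p_i<1$. By Cauchy–Schwarz,
$$\sum_i\omega_i\lambda_iv_i\ge\frac1n\Big(\sum_i\sqrt{\omega_i\lambda_i}\,p_i\bar p_i\Big)^2\ge\frac{\sigma^2d^2}n\big\langle\xi\sqrt{1-\xi}\big\rangle^2-\frac C\alpha\sum_i|p_i-\xi_i|.$$
The dependence of $\Psi$ on $v$ only multiplies this term by $1+O(1/\alpha)$. This proves the lower bound. For the matching upper bound, take $p=\xi$ and
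$$\theta_i=\frac{\sum_j\sqrt{\omega_j\lambda_j}\,\xi_j\bar\xi_j}{m\sqrt{\omega_i\lambda_i}}.$$
For large $\alpha$ we have $\theta_i\le1$, and the budget used is $\sum_i\bar\xi_i^{\,2}+m\le n$.

*The factor $4/3$.* Put $x=\langle\xi\rangle$ and $u=\langle\xi\bar\xi\rangle$, so that $u\le x(1-x)$. Then $C_{\rm all}=x^2+(1-x)u$. By Cauchy–Schwarz, $C_{\rm ind}-C_{\rm all}\le xu$. It therefore suffices to check that $(4x-1)u\le x^2$. This is trivial for $x\le\frac14$. Otherwise it follows from
$$x^2-(4x-1)x(1-x)=x(2x-1)^2\ge0.$$
Equality holds throughout when $\xi\equiv\frac12$.

*The unbounded gain.* Take $\xi=1-\varepsilon$ on a fraction $\varepsilon$ of the directions and $\xi=\varepsilon^2$ on the rest. Then
$$C_{\rm one}=\varepsilon-\varepsilon^3,\qquad C_{\rm ind}\le x^2+u\le3\varepsilon^2.$$

Now fix $\kappa>1$. Place this two-level spectrum on $d'=\lfloor\delta d\rfloor$ coordinates, and give the other coordinates a small eigenvalue $\zeta$. We compare with the problem on the first $d'$ coordinates alone, keeping the same $m$.

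Discarding the other coordinates removes only nonnegative terms from $R_1-\mathcal E_{\rm Wiener}$. Conversely, a minimizer of (5) for the smaller problem extends feasibly by the pairs $(0,0)$, each of cost $1$. This extension adds $O(\zeta d)$ to the excess error. Hence
$$\mathcal E_{\rm one}-\mathcal E_{\rm Wiener}\ge\frac{\sigma^2d'^2}m\big(\varepsilon-\varepsilon^3-O(\delta)\big),\qquad\mathcal E_{\rm ind}-\mathcal E_{\rm Wiener}\le\frac{\sigma^2d'^2}m\big(3\varepsilon^2+O(\delta)\big)+O(\zeta d),$$
with constants depending only on $\varepsilon$, $\sigma$ and $\kappa$. The second excess is positive by (22), since $\Psi\ge0$ and $(\xi,\xi^2)$ is infeasible. Choosing first $\varepsilon$, then $\delta$, then $\zeta$ small makes the ratio exceed $L$. ∎
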